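# NECESSARY AND SUFFICIENT CONDITIONS FOR THE UNIVERSAL CONSISTENCY OF LINEAR AND ROBUST NEAREST NEIGHBOR WITH KERNEL REGRESSION ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Summary**

We determine which kernels make nearest neighbor with kernel regression estimates consistent under every design in $R^d$. We consider kernels comparable to a bounded, left continuous, nonincreasing function of the norm that is positive inside the unit ball, and nondecreasing numbers of neighbors $k_n\to\infty$ with $k_n/n\to0$. Consistency in probability holds if and only if the kernel is positive on the unit sphere and satisfies a tail condition. This applies to the linear estimate, and also to the robust one when the conditional median and MAD are unique and the MAD is positive. The linear estimate converges in $L^1$ for all integrable responses if and only if the kernel is comparable to the indicator of the unit ball. For the Gaussian kernel the sharp moment condition is $E|Y|\log^+|Y|<\infty$. For the Epanechnikov and tricube kernels there is a singular design under which the weight of the first neighbor tends to one, and consistency under all designs of positive dimension is equivalent to $k_n/\log n\to\infty$.

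## 1. Introduction

Consider i.i.d. pairs $(X,Y),(X_1,Y_1),\ldots,(X_n,Y_n)$ in $R^d\times R$. The law $\mu$ of $X$ will be called the design, and $B(x,\rho)$ will denote a closed Euclidean ball. Write $X_{R_i}$ for the $i$th sample point closest to $x$, and put $H_n(x)=\|X_{R_k}-x\|$, where $k=k_n$. The nearest neighbor with kernel weights are

$$W_{ni}(x)=\frac{K((X_i-x)/H_n(x))}{\sum_{j=1}^nK((X_j-x)/H_n(x))}.\tag{1.1}$$

If $H_n(x)$ or the denominator is zero, the weight is shared equally by the sample points closest to $x$. The linear estimate of $r(x)=E(Y|X=x)$ is $r_n(x)=\sum_iW_{ni}(x)Y_i$.

The robust estimate is that of Boente and Fraiman (1989). For a distribution $G$ on the line, let $m(G)$ be its smallest median and $s(G)$ the smallest median of $|y-m(G)|$ under $G$ (the MAD). Given a score function $\Psi$, define $\tau(G)$ by

$$\int\Psi\big((y-\tau(G))/s(G)\big)\,dG(y)=0,\tag{1.2}$$

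with $\tau(G)=m(G)$ when $s(G)=0$. Let $F(\cdot|x)$ be the conditional law of $Y$, and let $F_n(\cdot|x)$ put mass $W_{ni}(x)$ at $Y_i$. Then $g(x)=\tau(F(\cdot|x))$ is estimated by $g_n(x)=\tau(F_n(\cdot|x))$.

Each of the two ingredients of (1.1) is known to work under every design. Stone (1977) proved this for weights that depend only on the ranks of the distances. Devroye and Wagner (1980) and Spiegelman and Sacks (1980) proved it for kernel weights with a deterministic bandwidth, and the Epanechnikov kernel is among those allowed. Greblicki, Krzyżak and Pawlak (1984) obtained pointwise results for kernels of unbounded support.

The weights (1.1) were studied by Collomb (1980) and Mack (1981). With the triangular kernel they are the weights of Dudani (1976), and with the tricube kernel those of Cleveland (1979). The distribution-free theory of Boente and Fraiman (1989) assumes that, for some positive $c_1,c_2$,

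$$c_1I\{\|u\|\le1\}\le K(u)\le c_2I\{\|u\|\le1\}.\tag{1.3}$$

Kpotufe (2011) also assumes (1.3). Results for kernels that decrease continuously to zero require regularity of the design, such as a density or the small ball conditions of Burba, Ferraty and Vieu (2009). The recent work of Györfi, Pestov, Walk and Weiss (2026) on metric spaces concerns averages of the $k$ neighbors.

Boente and Fraiman (1990) use (1.3) to verify the conditions for their strong rates, and a twice continuously differentiable kernel to obtain their limit law. No kernel meets both requirements. We ask whether the jump in (1.3) is only a convenience of proof, or whether a smooth kernel can be consistent under every design. To our knowledge this question has not been considered.

In Section 2 we characterize the universally consistent kernels. The jump is necessary for Stone's $L^1$ property. The robust estimate does not need the jump, but it does need positivity on the unit sphere. Section 3 describes what happens when the kernel vanishes on the sphere, and Section 4 contains the proofs. Convergence is in probability or in mean with respect to $X$ and the sample; almost sure convergence is not studied.

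## 2. Universal consistency

The following assumptions are in force throughout.

**H1.** $K$ is a Borel function with $c_1\kappa(\|u\|)\le K(u)\le c_2\kappa(\|u\|)$, where $0<c_1\le c_2$. The function $\kappa:[0,\infty)\to[0,1]$ is nonincreasing, left continuous and positive on $[0,1)$.

**H2.** $k_n$ is nondecreasing, $k_n\to\infty$ and $k_n/n\to0$.

**H3.** $\Psi$ is odd, bounded, continuous and strictly increasing.

Comparison with a radial profile, as in H1, is borrowed from Greblicki, Krzyżak and Pawlak (1984). We call $G$ *regular* if both medians defining $m(G)$ and $s(G)$ are unique and $s(G)>0$. We call $(X,Y)$ regular if $F(\cdot|x)$ is regular for $\mu$-almost all $x$. This holds, for example, when the conditional distribution functions are continuous and strictly increasing.

Put $\Lambda(t)=\int_0^t\kappa(u)u^{d-1}du$. The characterization involves two further conditions.

**H4.** $\kappa(1)>0$.

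**H5.** $t^d\kappa(t)/\Lambda(t)\to0$ as $t\to\infty$.

Stone's theorem requires an $L^1$ bound for the weights, and this bound can fail for (1.1). We replace it by a weak type bound. Maximal inequalities were used in this subject by Devroye (1981); here one is applied to the sample itself.

**Lemma 2.1.** *Let $(X,Z),(X_i,Z_i)$ be i.i.d. with $Z\ge0$, and let $S_n(Z)=\sum_iW_{ni}(X)Z_i$. There is a constant $C$, depending only on $d$ and $c_2/c_1$, such that for all $t>0$*

$$P(S_n(Z)>t)\le Ct^{-1}E\big(Z\,I\{Z>t/2\}\big).$$

**Lemma 2.2.** *Suppose that, under the design $\mu$ and for every $\delta>0$,*

$$\max_iW_{ni}(X)\to0\quad\text{and}\quad\sum_iW_{ni}(X)I\{\|X_i-X\|>\delta\}\to0\quad\text{in probability}.\tag{2.1}$$

*Then the following hold for every $(X,Y)$ with design $\mu$.*

*(i) If $E|Y|<\infty$, then $r_n(X)\to r(X)$ in probability.*

*(ii) If $p>1$ and $E|Y|^p<\infty$, then $E|r_n(X)-r(X)|^p\to0$.*

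*(iii) If $E|Y|\log^+|Y|<\infty$, then $E|r_n(X)-r(X)|\to0$.*

*(iv) If $(X,Y)$ is regular, then $g_n(X)\to g(X)$ in probability.*

**Theorem 2.1.** *Under H1 to H3 the following are equivalent.*

*(a) H4 and H5 hold.*

*(b) $r_n(X)\to r(X)$ in probability for every $(X,Y)$ with $Y$ bounded.*

*(c) $g_n(X)\to g(X)$ in probability for every regular $(X,Y)$.*

*(d) Conclusions (i) to (iv) of Lemma 2.2 hold under every design.*

**Remark 2.1.** H5 holds whenever $t^d\kappa(t)\to0$, and hence for every integrable kernel. It also holds for $\kappa(t)=\min(1,t^{-d})$, but not for $\min(1,t^{-\alpha})$ with $\alpha<d$. Thus the Gaussian kernel satisfies (a). The triangular, Epanechnikov and tricube kernels do not, since they violate H4.

**Theorem 2.2.** *Under H1 and H2, $E|r_n(X)-r(X)|\to0$ for every $(X,Y)$ with $E|Y|<\infty$ if and only if $K$ satisfies (1.3) for some positive constants. In particular, no continuous kernel satisfying H1 has this property.*

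*Suppose moreover that H4 and H5 hold and that $\kappa(t)>0$ for some $t>1$. Let $\Phi:[0,\infty)\to[0,\infty)$ be a Borel function with $\liminf_{t\to\infty}\Phi(t)/(t\log t)=0$. Then there exist a bounded $X$ and a nonnegative function $Y$ of $X$ such that*

$$EY+E\Phi(Y)<\infty\qquad\text{and}\qquad\limsup_nE\,r_n(X)=\infty.$$

**Remark 2.2.** For the Gaussian kernel, therefore, the moment condition in (iii) cannot be weakened. The class $L\log L$ plays the same role for the Hardy–Littlewood maximal function (Stein, 1969). If $H_n$ is multiplied by any fixed factor larger than one, the Epanechnikov and tricube kernels fall into this case too. The robust estimate then becomes universally consistent, while $L^1$ convergence of the linear estimate requires the logarithmic moment.

## 3. Kernels that vanish on the unit sphere

When $\kappa(1)=0$, the estimate can fail to average at all, however fast $k_n$ grows subject to H2. This happens along the whole sequence of sample sizes.

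**Theorem 3.1.** *Assume H1 to H3 and $\kappa(1)=0$. There is a nonatomic design with compact support, depending on $\kappa$ and $\{k_n\}$, under which*

$$W_{nR_1}(X)\to1\quad\text{in probability}.$$

*Under this design, let $Y=r(X)+e$, where $r$ is continuous and $e$ is centered and independent of $X$. Then $r_n(X)-r(X)$ and $g_n(X)-r(X)$ both converge in distribution to $e$.*

**Remark 3.1.** The failure of $g_n$ is not caused by our convention for a zero MAD. If (1.2) is solved with any positive scale $s_n$, then

$$W_{nR_1}\,|\Psi((Y_{R_1}-g_n)/s_n)|\le(1-W_{nR_1})\sup|\Psi|.$$

Hence $g_n-Y_{R_1}\to0$ in probability whenever $s_n$ is bounded in probability.

The design in Theorem 3.1 is very singular. Lacunary measures are a familiar source of irregular kernel averages at a single point; see, for instance, Appendix B.3 of Schafgans and Zinde-Walsh (2026). Here the irregularity must occur at most points and for every large $n$.

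It is natural to ask whether a mild restriction on the design restores consistency. We say that $\mu$ has *positive dimension* if

$$\liminf_{\rho\to0}\frac{\log\mu(B(x,\rho))}{\log\rho}>0\quad\text{for }\mu\text{-almost all }x.$$

**Theorem 3.2.** *Assume H1 to H3 and $\kappa(1)=0$.*

*(a) If $k_n/\log n\to\infty$, conclusions (i) to (iv) of Lemma 2.2 hold under every design of positive dimension.*

*(b) Suppose that $\kappa(t)\le C_0(1-t)^\gamma$ on $[0,1]$ for some $C_0,\gamma>0$, and that $\liminf k_n/\log n<\infty$. Then there is a compactly supported design of positive dimension with the following property: if $Y$ is uniform on $[-1,1]$ and independent of $X$, neither $r_n(X)$ nor $g_n(X)$ converges in probability to $r(X)=g(X)=0$.*

Part (b) covers the triangular, Epanechnikov and tricube kernels. For them, $k_n/\log n\to\infty$ is thus necessary even for weak consistency under all designs of positive dimension, whereas uniform weights need only $k_n\to\infty$.

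## 4. Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$. We write $h$ for $H_n(x)$ or $H_n(X)$. The weights built from $K$ and from $\kappa(\|\cdot\|)$ differ by a factor of at most $c_2/c_1$. We repeatedly use the following consequence of Chebyshev's inequality: a binomial variable with mean $\lambda$ is smaller than $\lambda/2$ with probability at most $4/\lambda$.

**Proof of Lemma 2.1.** Put $(X_0,Z_0)=(X,Z)$. For $0\le i\le n$, let $Z_i^*$ be the supremum, over balls $B$ centered at $X_i$, of the average of $\{Z_l:0\le l\le n,\ X_l\in B\}$.

The weights built from $\kappa$ are a nonincreasing function of the distance to $X_0$. They are therefore a convex combination of uniform weights on balls centered at $X_0$. Removing the index $0$ from such a ball at most doubles the average. Hence $S_n(Z)\le2(c_2/c_1)Z_0^*$.

For each $i$ with $Z_i^*>t$, choose a ball centered at $X_i$ whose average exceeds $t$. By Besicovitch's theorem (Mattila, 1995, Theorem 2.7), some subfamily covers all these centers, and no point lies in more than $b_d$ of its balls, where $b_d$ depends only on $d$. It follows that

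$$\#\{i:Z_i^*>t\}\le b_d\,t^{-1}\sum_{l=0}^nZ_l.$$

By exchangeability $P(Z_0^*>t)\le b_dEZ/t$, and so $P(S_n(Z)>t)\le CEZ/t$. To conclude, apply this bound to $ZI\{Z>t/2\}$ and use $S_n(Z)\le t/2+S_n(ZI\{Z>t/2\})$. ∎

**Proof of Lemma 2.2.** First let $Y$ be bounded. Given the design points, $\sum_iW_{ni}(X)(Y_i-r(X_i))$ is centered and has variance at most $C\max_iW_{ni}(X)$. It therefore tends to zero in probability.

Given $\epsilon>0$, choose a bounded uniformly continuous $f$ such that $Z=|r(X)-f(X)|$ has mean at most $\epsilon^2$. By (2.1), $\sum_iW_{ni}(X)|f(X_i)-f(X)|\to0$ in probability. Also $P(Z>\epsilon)\le\epsilon$, and Lemma 2.1 gives $P(S_n(Z)>\epsilon)\le C\epsilon$. Thus $r_n(X)\to r(X)$ in probability, and by boundedness in every $L^p$.

For unbounded $Y$, truncate at a level $M$ and put $Z=|Y|I\{|Y|>M\}$. Truncation changes $r_n(X)$ by at most $S_n(Z)$, and $r(X)$ by at most $E(Z|X)$. Lemma 2.1 and integration in $t$ give, for $\epsilon>0$ and $p>1$,

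$$P(S_n(Z)>\epsilon)\le C\,EZ/\epsilon,\qquad ES_n(Z)^p\le C_p\,EZ^p,\qquad ES_n(Z)\le\epsilon+C\,E\big(Z\log^+(2Z/\epsilon)\big).$$

These bounds are uniform in $n$. Letting $M\to\infty$ and then $\epsilon\to0$ proves (i), (ii) and (iii).

For (iv), apply the bounded case to $\phi(Y)$, with $\phi$ in a countable convergence determining class of bounded continuous functions. This shows that the distance between $F_n(\cdot|X)$ and $F(\cdot|X)$, in a metric for weak convergence, tends to zero in probability.

It remains to check that $\tau$ is weakly continuous at every regular $G$. If $G_j\to G$ weakly, uniqueness of the medians gives $m(G_j)\to m(G)$ and then $s(G_j)\to s(G)>0$. Hence, for every $t$,

$$\int\Psi((y-t)/s(G_j))\,dG_j(y)\to\int\Psi((y-t)/s(G))\,dG(y).$$

These functions of $t$ are strictly decreasing, so their zeros converge. ∎

**Proof of Theorem 2.1.** Clearly (d) implies (b) and (c).

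*(a) implies (d).* We verify (2.1). By H4, $\max_iW_{ni}\le C/k$.

For $\mu$-almost all $x$ there is $c(x)>0$ such that $\mu(B(x,\rho))\ge c(x)\rho^d$ for $0<\rho\le1$ (Devroye, 1981, Lemma 2.2). Fix such an $x$. Then $h\to0$ in probability. Let $N(\rho)$ be the number of sample points in $B(x,\rho)$. We claim that, with probability tending to one,

$$N(\rho)\ge n\,\mu(B(x,\rho))/4\quad\text{for all }\rho\ge h.\tag{4.1}$$

By the quantile transformation we may write $N(\rho)=\#\{i:U_i\le\mu(B(x,\rho))\}$, with $U_i$ i.i.d. uniform on $[0,1]$. If (4.1) fails, then for some $j$ with $k\le j<n/4$ at most $j$ of the $U_i$ lie below $4j/n$. By Chernoff's bound this has probability at most $\sum_{j\ge k}e^{-j}$, which proves the claim.

H5 forces $\kappa(t)\to0$ as $t\to\infty$. Hence the function $\bar\kappa=\min(\kappa,\kappa(1))$ can be written as $\bar\kappa(t)=\nu([t,\infty))$ for a finite measure $\nu$ on $[1,\infty)$. Note that $\kappa\ge\bar\kappa\ge\kappa(1)\kappa$. If (4.1) holds and $0<h\le1$, then

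$$\sum_i\kappa(\|X_i-x\|/h)\ge\int N(uh)\,d\nu(u)\ge\frac{c(x)n}{4}\int\min(uh,1)^d\,d\nu(u)\ge\frac{c(x)\,d\,\kappa(1)}{4}\,nh^d\Lambda(1/h).$$

For $\delta\le1$, the total weight outside $B(x,\delta)$ is therefore at most

$$C(x)\frac{\kappa(\delta/h)}{h^d\Lambda(1/h)}\le C(x)\,\delta^{-d}\,\frac{(\delta/h)^d\kappa(\delta/h)}{\Lambda(\delta/h)}.$$

This tends to zero in probability by H5. When $h=0$, the weight outside $B(x,\delta)$ is zero. Integration over $x$ gives (2.1), and Lemma 2.2 applies.

*Each of (b) and (c) implies (a).* If H4 fails, Theorem 3.1 with $r=0$ and $e$ uniform on $[-1,1]$ contradicts both (b) and (c). The proof of that theorem does not use the present one.

Suppose then that H4 holds and H5 fails. There are $\eta>0$ and $t_j\to\infty$ with $t_j^d\kappa(t_j)\ge\eta\Lambda(t_j)$. Let $X$ be uniform on $B(0,1)$, and put $\rho_n=(k_n/n)^{1/d}$. Since $k_n$ is nondecreasing, $\rho_{n+1}\ge(n/(n+1))^{1/d}\rho_n$. So the first $n=n_j$ with $\rho_n\le4/t_j$ satisfies $\rho_{n_j}t_j\to4$. We work along this subsequence.

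Fix $\|x\|<1/4$. Since $h/\rho_n\to1$ in probability, we have $2/t_j\le h\le5/t_j$ with probability tending to one. On this event each $\kappa(\|X_i-x\|/h)$ is at least $\kappa(t_j)$, and their sum is at most $D=\sum_i\kappa(t_j\|X_i-x\|/5)$. Moreover

$$ED\le nd\,(5/t_j)^d\Lambda(t_j)\le nd\,5^d\kappa(t_j)/\eta.$$

With probability tending to one, at least $n/4$ sample points lie outside $B(0,1/2)$. Let $w_n$ be their total weight. By Markov's inequality there is $c>0$, not depending on $x$, such that $P(w_n\ge c)\ge1/2-o(1)$. For $Y=I\{\|X\|>1/2\}$ we have $r_n(x)=w_n$ and $r(x)=0$, so (b) fails.

Now add independent standard normal noise to this $Y$. The new pair is regular and $g(x)=0$. Put $G_w=(1-w)\mathcal N(0,1)+w\,\mathcal N(1,1)$. Since $\max_iW_{ni}\le C/k$, the weak distance between $F_n(\cdot|x)$ and $G_{w_n}$ tends to zero in probability. The laws $G_w$, $0\le w\le1$, form a compact set of continuity points of $\tau$. Hence $g_n(x)-\tau(G_{w_n})\to0$ in probability.

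For $w>0$ and $s>0$, H3 gives $\int\Psi(y/s)\,dG_w(y)>0$, and so $\tau(G_w)>0$. Thus $\min_{c\le w\le1}\tau(G_w)>0$, and (c) fails. ∎

**Lacunary designs.** The remaining counterexamples share one construction. Let $0<a_1\le1/2$ and $a_{i+1}=q_ia_i$, with $0<q_i\le1/8$. To positive integers $J_1<J_2<\cdots$, called *digits*, we attach the point $\sum_ja_{J_j}$ on the first coordinate axis.

Suppose that two digit sequences first differ at some position, and that $i$ is the smaller of their digits there. The corresponding points are then at distance at least

$$a_i-2a_{i+1}\ge3a_i/4.\tag{4.2}$$

In particular, the digits are functions of the point.

Let $X$ have digits $J_l$. Fix a position $j$, and put $b=J_j$ and $\Delta=\sum_{l\ge j}a_{J_l}\in[a_b,2a_b]$. The sample points fall into three classes.

- A *twin* has the same first $j$ digits as $X$. Its distance to $X$ is at most $2a_{b+1}\le a_b/4$.
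- An *inner* point has the same first $j-1$ digits as $X$, and a $j$th digit $b'>b$. Its distance to $X$ is
$$\Delta-\xi\in[3a_b/4,\ \Delta],\quad\text{where }\xi\in[a_{b'},2a_{b'}].\tag{4.3}$$
- Every other point is *outer*. By (4.2), its distance to $X$ is at least $3a_{b-1}/4\ge6a_b$.

Thus twins are closer to $X$ than inner points, and inner points are closer than outer points. Among inner points, a smaller $j$th digit means a smaller distance.

A *tree design* is determined by integers $M_0,M_1,\ldots\ge2$. Split the positive integers into consecutive blocks $\mathcal B_0,\mathcal B_1,\ldots$ of these sizes. Put $J_0=0$ and, given the preceding digits, let $J_{j+1}$ be uniform on $\mathcal B_{J_j}$. All elements of $\mathcal B_l$ exceed $l$, so the digits increase. Each digit determines all those before it.

Let $\pi_l$ be the probability that $l$ occurs among $J_0,J_1,\ldots$. Then $\pi_i=\pi_l/M_l$ for $i\in\mathcal B_l$. Hence $\pi_l$ is determined by $M_0,\ldots,M_{l-1}$, and $\pi_l\to0$. The resulting design is nonatomic and has compact support.

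**Proof of Theorem 2.2.** *Sufficiency.* Assume (1.3). By Theorem 2.1 and truncation, it is enough to show that $ES_n(Z)\le C\,EZ$ for $Z\ge0$. We use the cone argument of Stone (1977), allowing for ties.

Let $X_0=X$, and let $\omega_i$ be the weight given to $X_0$ when one estimates at $X_i$ from the other $n$ points. By exchangeability, $ES_n(Z)=E(Z\sum_{i\ge1}\omega_i)$.

Cover $R^d$ by finitely many cones with vertex $X_0$, such that any two directions in a cone make an angle smaller than $\pi/3$. Suppose that $k+1$ points of one cone, all different from $X_0$, had $\omega_i>0$. The one farthest from $X_0$ would be strictly closer to the other $k$ than to $X_0$, so its $\omega_i$ would vanish, a contradiction. Since $\omega_i\le C/k$, each cone contributes at most $C$. If exactly $m\ge1$ sample points coincide with $X_0$, each of them has $\omega_i\le1/m$. Hence $\sum_i\omega_i\le C$.

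*Necessity and the moment condition.* By Theorem 2.1, H4 and H5 are necessary. Under H4, condition (1.3) says that $\kappa$ vanishes on $(1,\infty)$. It therefore suffices to prove the second assertion, since the choice $\Phi(t)=t$ then completes the first.

Let $\eta>0$ satisfy $\kappa(1+\eta)>0$. Since $\kappa(t)\to0$ as $t\to\infty$, we can choose the $q_i$ so small that

$$(1-2q_i)^{-1}\le1+\eta\qquad\text{and}\qquad\kappa(1/(4q_i))\le1/(i+1).$$

Suppose that there are no twins and at least $k$ inner points. Then $\Delta(1-2q_b)\le h\le\Delta$, so

$$\kappa(\|X_i-X\|/h)\ge\kappa(1+\eta)\ \text{ for inner points},\qquad\kappa(\|X_i-X\|/h)\le1/b\ \text{ for outer points}.\tag{4.4}$$

Replacing $\Phi(t)$ by $\max(t,\Phi(t))$, we may assume that $\Phi(t)\ge t$. We define a tree design recursively. When $\pi_l$ is known, choose $y_l\ge4$ with $\Phi(y_l)\le4^{-l}\pi_l\,y_l\log y_l$, and put $\epsilon_l=1/\lceil2^l\Phi(y_l)\rceil$. Then $\epsilon_l\le1/y_l$, and

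$$\epsilon_l\Phi(y_l)\le2^{-l},\qquad\pi_l\,\epsilon_l\,y_l\log\frac1{2\epsilon_l}\ge2^{l-2}.\tag{4.5}$$

Next choose $n_l>l$ with $n_l\pi_l\epsilon_l\ge\max(2k_{n_l},32)$. Finally let $M_l\ge8n_l$ be a multiple of $2/\epsilon_l$.

Let $V_l$ be the set of points that have a digit among the $\epsilon_lM_l$ largest elements of $\mathcal B_l$. Then $\mu(V_l)=\pi_l\epsilon_l$, which is summable. Put $Y=\sup_ly_lI\{X\in V_l\}$. By (4.5), $EY\le E\Phi(Y)<\infty$.

Take $n=n_l$ and omit the subscript $l$ from $\pi,\epsilon,M,V,y$. Let $\epsilon M\le i\le M/2$. With probability $\pi/M$, the point $X$ has the digit $b\in\mathcal B_l$ that is exceeded by exactly $i$ elements of that block. Condition on such an $X$, and classify the sample at the position of $b$. Then $b\ge M/2\ge n$, and all sample points in $V$ are inner.

The number $N_V$ of sample points in $V$ is binomial with mean $n\pi\epsilon$. The number $N$ of inner points is binomial with mean $n\pi i/M$. Each of the following three events has conditional probability at most $1/8$: there is a twin; $N_V<n\pi\epsilon/2$; $N>8n\pi i/M$. Outside them $N\ge N_V\ge k$, and by (4.4) the weight of $V$ is at least

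$$\frac{c_1}{c_2}\,\kappa(1+\eta)\,\frac{N_V}{N+1}\ge c\,\frac{\epsilon M}{i}.$$

Consequently

$$E\,r_n(X)\ge y\sum_{i=\epsilon M}^{M/2}\frac\pi M\cdot\frac12\cdot\frac{c\,\epsilon M}{i}\ge\frac c2\,\pi\epsilon y\log\frac1{2\epsilon}.$$

Here $c$ does not depend on $l$, so the right side tends to infinity by (4.5). ∎

**Proof of Theorem 3.1.** The function $\kappa$ is positive on $[0,1)$ and tends to zero at $1$. We can therefore choose the $q_i$ successively so that

$$\kappa(1-q_i)\le\kappa(1-a_i/2)/i.\tag{4.6}$$

We define a tree design together with integers $2=t_0<t_1<\cdots$. Given $t_l$, put $M_l=t_l^4$. This determines $\pi_l^*=\min\{\pi_i:i\in\mathcal B_0\cup\cdots\cup\mathcal B_l\}$. Then choose $t_{l+1}>t_l$ such that

$$k_n/n\le\pi_l^*/(l+1)\quad\text{for all }n\ge t_{l+1}.$$

Let $t_l\le n<t_{l+1}$, with $l\ge1$, and let $L$ be the first digit of $X$ that is at least $l$. Then $L\in\mathcal B_0\cup\cdots\cup\mathcal B_{l-1}$, so $n\pi_L\ge lk$. Also $P(L=l)=\pi_l\to0$. On the event $L>l$ we have $M_L\ge n^4$.

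Condition on a value $L>l$. Let $b$ be the next digit of $X$, which is uniform on $\mathcal B_L$, and classify the sample at the position of $b$. The probability that $b<n^2$, or that two of the $n+1$ points share a digit from $\mathcal B_L$, is at most $2(n+1)^2/n^4$. Except with probability $2/l+n^{-4}$, a fraction at least $2/l$ of $\mathcal B_L$ exceeds $b$. In that case the number of inner points is binomial with mean at least $2k$.

Hence, with probability tending to one, there are no twins and the $k$ nearest neighbors are inner points with digits

$$n^2\le b<b_1<b_2<\cdots<b_k.$$

Write their distances as $\rho_i=\Delta-\xi_i$, as in (4.3). Then $3a_b/4\le h=\rho_k\le1$ and $1-\rho_i/h=(\xi_i-\xi_k)/h$. For $k\ge2$ it follows that

$$1-\frac{\rho_1}h\ge a_{b_1}-2a_{b_1+1}\ge\frac{a_{b_1}}2,\qquad1-\frac{\rho_i}h\le\frac{2a_{b_1+1}}{3a_b/4}\le q_{b_1}\quad(2\le i\le k).$$

By (4.6), $\kappa(\rho_i/h)\le\kappa(\rho_1/h)/n^2$ for $2\le i\le k$. All other points have weight zero. Thus $1-W_{nR_1}(X)\le c_2/(c_1n)$ with probability tending to one.

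Now let $Y=r(X)+e$. Whenever $W_{nR_1}(X)>1/2$, the law $F_n(\cdot|X)$ has median $Y_{R_1}$ and MAD zero, so $g_n(X)=Y_{R_1}$. Given the design points, the conditional mean of $|r_n(X)-Y_{R_1}|$ is at most $C(1-W_{nR_1}(X))$. Finally, $r(X_{R_1})\to r(X)$ in probability, and $Y_{R_1}-r(X_{R_1})$ has the law of $e$. ∎

**Proof of Theorem 3.2.** *(a)* The weights vanish outside $B(X,h)$, and $h\to0$ in probability. This gives the second half of (2.1). Let $N'$ be the number of sample points in $B(X,h/2)$. Since $\kappa(1/2)>0$, we have $\max_iW_{ni}(X)\le C/N'$ when $N'\ge1$. It remains to prove that $P(N'\le M)\to0$ for each fixed $M$.

Given $\epsilon>0$, there are $\alpha,\rho_0>0$ and a set of $\mu$-measure at least $1-\epsilon$ on which $\mu(B(x,\rho))\le\rho^\alpha$ for all $\rho\le\rho_0$. For $x$ in this set and large $n$, $P(H_n(x)\le n^{-2/\alpha})\le1/n$. Thus, except with probability $\epsilon+o(1)$, we have $\rho/2<h\le\rho$ for one of $O(\log n)$ fixed dyadic numbers $\rho$.

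Fix such a $\rho$ and put $X_0=X$. Call $X_i$, $0\le i\le n$, *bad* if $B(X_i,\rho/4)$ contains at most $M$ of the other points while $B(X_i,\rho)$ contains at least $k$ of them. Partition $R^d$ into cubes of diameter $\rho/4$. A cube with a bad point contains at most $M+1$ points, and at least $k$ points lie within distance $\rho$ of it. Each point is within distance $\rho$ of at most $C_d$ cubes. The number of bad points is therefore at most $C_d(M+1)(n+1)/k$.

By exchangeability, $X_0$ is bad with probability at most $C_d(M+1)/k$. If $N'\le M$ and $\rho/2<h\le\rho$, then $X_0$ is bad. Summing over $\rho$ gives

$$P(N'\le M)\le\epsilon+o(1)+O(k^{-1}\log n).$$

This proves (2.1), and Lemma 2.2 applies.

*(b)* Take $a_i=8^{-i}$. This time the digits are independent: $J_j$ is uniform on the $j$th of consecutive blocks of sizes $M_1,M_2,\ldots$. Put $\Pi_j=M_1\cdots M_j$ and $\sigma_j=M_1+\cdots+M_j$. Fix $A$ such that $k_n\le A\log n$ for infinitely many $n$.

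Start with $M_1=2$. When $M_1,\ldots,M_{j_0}$ have been chosen, take one of those $n$, so large that $n/(32k)\ge\max(\sqrt n,\Pi_{j_0}^2)$. Add blocks of size $2$ until

$$n/(32k)<\Pi_{j-1}\le n/(16k).$$

Then add a *long* block, of size $M_j=16k$, and repeat the procedure.

For a long block, $M_j\le32A\log\Pi_{j-1}$, and $\log\Pi_{j-1}$ at least doubles from one long block to the next. Since also $\Pi_{j-1}\ge2^{j-1}$, there is $A'$ with

$$\sigma_j\le2j+64A\log\Pi_{j-1}\le A'\log\Pi_{j-1}\quad\text{for all }j\ge2.$$

Let $x$ be a point of the construction and $8^{-\sigma_j}<2\rho\le8^{-\sigma_{j-1}}$. By (4.2),

$$\mu(B(x,\rho))\le1/\Pi_{j-1}\le(2\rho)^{1/(A'\log8)}.$$

Thus $\mu$ has positive dimension.

Consider a long block $j$ and its sample size $n$, so that $\lambda=n/\Pi_j\in[1,2)$. Condition on an $X$ whose digit $b=J_j$ lies in the lower half of the block; this event has probability $1/2$. Let $N_0$ be the number of twins, and $N_i$ the number of inner points with $j$th digit $b+i$. There are at least $8k$ such values of $i$. The counts are multinomial, with cell probabilities $\lambda/n$.

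For a fixed integer $L$ and large $n$, the event

$$\mathcal E=\{N_0=1,\ N_1=\cdots=N_L=0\}$$

has probability $\lambda(1-(L+1)\lambda/n)^{n-1}\ge e^{-3(L+1)}$. Given $\mathcal E$, each $N_i$ with $i>L$ has mean between $1$ and $3$, and their sum is binomial. So there are at least $k$ inner points with conditional probability tending to one, and in that case $3a_b/4\le h\le\Delta$.

The twin is then the nearest neighbor, and its kernel value is at least $c_1\kappa(1/3)$. Outer points have weight zero. By (4.3), an inner point with digit $b+i$ and distance $\rho$ satisfies $1-\rho/h\le\xi/h\le3\cdot8^{-i}$. The kernel values of the inner points therefore add up to at most

$$T=c_2C_0\sum_{i>L}N_i\,(3\cdot8^{-i})^\gamma,\qquad\text{where }E(T\,|\,X,\mathcal E)\le C\,8^{-\gamma L}.$$

Choose $L$ so that $C8^{-\gamma L}<c_1\kappa(1/3)/4$. By Markov's inequality, for all large $n$ in our subsequence,

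$$P\big(W_{nR_1}(X)>1/2\big)\ge\tfrac14e^{-3(L+1)}.$$

Let $Y$ be uniform on $[-1,1]$ and independent of $X$. On the last event $g_n(X)=Y_{R_1}$, which is uniform on $[-1,1]$. On the same event, $r_n(X)\ge1/4$ whenever $Y_{R_1}\ge1/2$ and the remaining weighted sum is nonnegative. By symmetry this has conditional probability at least $1/8$. Hence neither estimate tends to zero in probability. ∎
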